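\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{paralist}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}
\def\p{\mathcal{P}}
\def\wp{\operatorname{wp}}
\def\wpe{\operatorname{wp}_\eps}
\def\E{\mathbb{E}}
\def\Var{\operatorname{Var}}
\def\val{\operatorname{val}}
\def\poly{\operatorname{poly}}
\def\wh{\widehat}
\def\wt{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robustness of Knockout Draws Beyond the Linear Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness of a draw in a balanced knockout tournament with $N$ players is measured by its drop: the largest loss in the winning probability of a distinguished player when every pairwise probability may be off by $\eps$. Chatterjee, Ibsen-Jensen and Tkadlec compute the linear term of the drop in polynomial time. This estimate has an error of order $(\eps N)^2$, and they leave open the case of larger $\eps$.
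First, for every $\eps>0$ and every integer $s\ge1$, we give a randomized algorithm that approximates the drop itself within $\min\{(\eps N)^2,\sqrt{\eps N}\}/\sqrt s$, in time $2^{O(s)}$ times a polynomial. This is an additive polynomial-time approximation scheme whenever $\eps=O(\log N/N)$, and it allows a different error bound for each match.
Second, assuming randomized Gap-ETH, we show that the resulting polynomial-time error is optimal up to constant factors for every efficiently computable $\eps(N)=o(1/\log^2N)$.
We also show that for each fixed rational $\eps\in(0,1)$ the guaranteed winning probability is NP-hard to approximate within a factor $2^{N^{1-\zeta}}$, for any constant $\zeta>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\smallskip\noindent{\em Knockout tournaments and draws.}
In a balanced knockout tournament, $N=2^n$ players occupy the leaves of a complete binary tree, and each internal node is a match between the winners of its two subtrees. The placement of the players is called the draw. A comparison matrix $P$ gives the probability $P_{ij}$ that $i$ beats $j$. Together, the matrix and the draw determine the chance that a distinguished player $i^*$ wins the tournament.

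\smallskip\noindent{\em Robustness of a draw.}
In practice the entries of $P$ are estimates. Chatterjee, Ibsen-Jensen and Tkadlec~\cite{CIT16} therefore let each entry move by up to $\eps$, and defined the {\em drop} of a draw as the largest resulting decrease in the chance of $i^*$. They showed that draws with the same winning probability can have very different drops. To compare draws, one needs to evaluate the drop, which means minimizing a multilinear polynomial in $\binom N2$ variables over a box.

\smallskip\noindent{\em Previous results.}
The main theorem of~\cite{CIT16} computes in polynomial time the term of the drop that is linear in $\eps$. The neglected terms are of order $(\eps N)^2$, so the guarantee is informative only for $\eps$ below $1/N$. Larger $\eps$, and errors that vary from match to match, are listed there as open directions. We know of no later algorithm with a better guarantee.

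\smallskip\noindent{\em Our results.}
We ask how accurately the drop itself can be computed in a given time. The answer is expressed through
\[
\Lambda=\eps N\qquad\text{and}\qquad \Phi(\Lambda)=\min\{\Lambda^2,\sqrt\Lambda\}.
\]
\begin{compactenum}
\item {\em Examples.}
We construct tournaments in which the higher-order terms of the drop encode satisfiability (Proposition~\ref{prop:gap}). We also show that, for fixed rational $\eps\in(0,1)$ and fixed $\zeta>0$, the guaranteed winning probability of a given draw is NP-hard to approximate within a factor $2^{N^{1-\zeta}}$ (Proposition~\ref{prop:const}).

\item {\em Algorithm.}
Our main result (Theorem~\ref{thm:main}) is a randomized algorithm that, for every $\eps>0$ and every integer $s\geq1$, approximates the drop within $\Phi(\Lambda)/\sqrt s$ in time $2^{O(s)}$ times a polynomial. It returns a perturbation that attains its estimate. It needs no assumption on $P$, and each match may have its own error bound $\eps_{ij}\le\eps$.

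\item {\em Consequences.}
Additive error $\delta$ is achieved in time $2^{O(\eps N/\delta^2)}$ times a polynomial. In polynomial time the error is $\min\{1,\Phi(\Lambda)/\sqrt{\log N}\}$. Under randomized Gap-ETH this is optimal up to constant factors for every efficiently computable $\eps(N)=o(1/\log^2N)$. In that range, and under that hypothesis, $\log N/N$ is the threshold for the existence of an additive polynomial-time approximation scheme.
\end{compactenum}
The orders of the polynomial-time errors compare as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $\eps\le 1/N$ & $1/N\le\eps\le \log N/N$\\ \hline
Linear term~\cite{CIT16} (deterministic) & $(\eps N)^2$ & no guarantee\\
Theorem~\ref{thm:main} (randomized) & $(\eps N)^2/\sqrt{\log N}$ & $\sqrt{\eps N/\log N}$
\end{tabular}
\end{center}

\smallskip\noindent{\em Main idea.}
At each match, we guess a few samples of the winner of the right subtree under the worst perturbation. We optimize the left subtree against these samples, and then the right subtree against the result. Since all $N-1$ matches can be decisive~\cite{CIT16}, the sampling errors add up over the whole tree. To control the sum, we evaluate the samples by a power mean whose exponent grows slightly from one round to the next. This lowers the error caused by $k$ samples from order $1/\sqrt k$ to order $1/k$. The difference between the exponents $1$ and $2$ is paid only once, at the root.

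\subsection{Related Work}
Apart from~\cite{CIT16}, the closest work concerns coalitions whose members may throw matches in a fixed draw. The model is due to Mattei et al.~\cite{MGKM15}. Chaudhary, Molter and Zehavi~\cite{CMZ25} proved it NP-hard by letting one match test the choices made in two independent subtrees. Our constructions share this pattern, but must cope with an adversary who can move every entry, each by only $\eps$. Other notions of robustness for tournaments appear in~\cite{BGRS24,EMZ25,BCGJS26}.

A tournament with interval probabilities is a credal network on a polytree. Inference in such networks is NP-hard~\cite{MCBA13}. The approximation scheme of~\cite{MCZ12} requires variables with boundedly many states, whereas ours have up to $N$.

Guessing a sample and then optimizing against it is the exhaustive sampling method of~\cite{AKK99}. A single step of our recursion follows the algorithm for free games of Aaronson, Impagliazzo and Moshkovitz~\cite{AIM14}; see~\cite{BCCF26,Gol26} for recent upper and lower bounds on free games. Raising the exponent acts as a variance penalty, in the spirit of~\cite{MP09}, and we use Minkowski's inequality as in the usual tensorization of hypercontractive inequalities. Our lower bound uses random embeddings of $\ell_2$ into $\ell_1$~\cite{FLM77}. Composing hard instances with random embeddings is a known technique for operator norms~\cite{BGGLT19}.

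\section{Preliminaries}
We fix the notation, mostly taken from~\cite{CIT16}, and recall what is known.

\subsection{Definitions}
Throughout, $N=2^n$, $[N]=\{1,\dots,N\}$, and $\log$ is to base $2$. Numerical inputs are rational, and $\poly$ denotes a fixed polynomial in the length of the input.

\begin{definition}[Tournaments]
A {\em comparison matrix} $P$ has entries $P_{ij}\in[0,1]$ with $P_{ij}+P_{ji}=1$ for distinct $i,j\in[N]$. A {\em draw} $\sigma$ is a bijection between $[N]$ and the leaves of the complete binary tree of depth $n$. The internal nodes are called {\em matches}. If the children of a match are won by $i$ and $j$, then $i$ wins it with probability $P_{ij}$, using fresh randomness. We write $\wp(i,P,\sigma)$ for the probability that $i$ wins the root.
\end{definition}

\begin{definition}[Perturbations and the drop]
The set $\p(P,\eps)$ of {\em $\eps$-perturbations} consists of the comparison matrices $P'$ with $|P'_{ij}-P_{ij}|\le\eps$ for all $i\ne j$. The {\em guaranteed winning probability} and the {\em drop} are
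\[
\wpe=\min_{P'\in\p(P,\eps)}\wp(i^*,P',\sigma),\qquad d_\eps=\wp(i^*,P,\sigma)-\wpe .
\]
\end{definition}

\begin{definition}[Blocks and loads]
For a node $v$, let $I_v$ be the set of players below $v$. The {\em load} of $v$ is $\lambda_v=\eps|I_v|$, so the root has load $\Lambda$. The {\em block} of a match consists of the entries $P_{ij}$ with $i$ below its left child and $j$ below its right child. Let $X_v$ be the set of distributions of the winner of $v$ that arise from $\eps$-perturbations.
\end{definition}

Two players can meet at only one match. Hence different blocks can be perturbed independently, and winning probabilities are affine in each block. By coupling, moving the entries of one block by at most $\eps$ changes any winning probability by at most $\eps$.

\subsection{Previous Results}
For a given matrix and draw, the distribution of the winner of every node can be computed in polynomial time~\cite{VAS09}. Additive approximation of $d_\eps$ is therefore equivalent to that of $\wpe$.

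\begin{theorem}[\cite{CIT16}]\label{thm:old}
Given $P$, $\sigma$, $i^*$ and a sufficiently small $\eps>0$, the term $\wh d_\eps$ of $d_\eps$ that is linear in $\eps$ is computable in polynomial time.
\end{theorem}

Our additive lower bounds assume the randomized {\em Gap Exponential Time Hypothesis} (Gap-ETH)~\cite{Din16,MR17}; see also~\cite[Conjecture~2.5]{CCK17}. We use it in the following form. There are constants $\eta_0,c_0>0$ such that no randomized algorithm running in time $O(2^{c_0m})$ distinguishes, with probability $2/3$, satisfiable 3CNF formulas with $m$ clauses from {\em far} ones. A formula is far if every assignment violates at least $\eta_0m$ clauses. By repeating literals and clauses and adjusting the constants, we assume that each clause has three literals and that $m$ is a power of two.

\section{Beyond the Linear Term: Examples and Questions}\label{sec:ex}
We first present tournaments in which the higher-order terms matter, and then state the computational problems. The algorithms of Section~\ref{sec:alg} do not depend on these constructions.

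\subsection{Examples}
When we say that one player beats another, we mean with probability $1$ in the unperturbed matrix. Entries that we do not specify equal $1/2$.

An {\em emitter} of size $B\geq 2$ is a subtournament with $B/2$ {\em hot} and $B/2$ {\em cold} players. In the first round each hot player meets a cold player who beats him. A hot player beats all other cold players. The emitter {\em fires} if its winner is hot.

\begin{example}\label{ex:simple}
Let one half of the draw be an emitter. Player $i^*$ is in the other half, loses to the hot players, and beats everybody else. A worst perturbation raises the first-round chance of every hot player to $\eps$ and weakens $i^*$ in every match. Thus
\[
d_\eps=1-(1-\eps)^{n+N/4},\qquad \wh d_\eps=(n+N/4)\eps .
\]
For $\Lambda\le1$ the difference is $\Theta(\Lambda^2)$. For $N=128$ and $\eps=0.05$ the drop is about $0.86$, while its linear term is $1.95$.
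\end{example}

By combining many emitters, we make the higher-order terms encode a formula.

\begin{proposition}[Hard tournaments for small errors]\label{prop:gap}
For every $\eta_0>0$ there is $c>0$ with the following property. Suppose we are given a 3CNF formula with $m$ clauses, a number $N=2^n\ge m/c$, and $0<\eps\le c/(m+n)^2$. In randomized time polynomial in $N$ and the length of $\eps$, one can construct an $N$-player instance $(P,\sigma,i^*)$ and rationals $t$ and
\[
g\ \ge\ c\cdot\min\{1,\Phi(\Lambda)/\sqrt m\}
\]
such that, with probability at least $0.99$, we have $\wpe\le t$ if the formula is satisfiable and $\wpe\ge t+g$ if it is far.
\end{proposition}

The proof uses two lemmas. The first converts the formula into a bilinear form, by applying a random embedding to each of $K$ groups of constraints. For a matrix $A$, let $\val(A)$ be the maximum of $u^{\top}Av$ over vectors $u,v$ with entries in $[0,1]$.

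\begin{lemma}\label{lem:matrix}
For every $\eta_0>0$ there are $\eta\in(0,1)$ and $C\geq1$ as follows. Given a formula with $m$ clauses and a power of two $K\le m$, one can compute in randomized polynomial time a power of two $M\in[m,Cm]$, a rational matrix $A\in[-1,1]^{M\times M}$ and a rational $T$ with
\[
\sum_{q,q'}|A_{qq'}|\le \frac{Cm^2}{K},\qquad T\ge \frac{m^{3/2}}{C\sqrt K}.
\]
With probability at least $0.99$, we have $\val(A)\ge T$ if the formula is satisfiable and $\val(A)\le(1-\eta)T$ if it is far.
\end{lemma}

\begin{proof}
Replace each clause $l_1\vee l_2\vee l_3$ by not-all-equal constraints on $(l_1,l_2,w)$ and $(\neg w,l_3,z)$. Here $w$ is a new variable for each clause, and $z$ is one new global variable. Negating all variables preserves these constraints, so we may take $z$ to be false. A satisfiable formula thus gives a satisfiable system, and for a far formula every assignment violates a fraction at least $\eta_0/2$ of the $2m$ constraints.

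Split the constraints into $K$ equal groups and put $d=6m/K$. Write assignments as $\pm1$ vectors $y$. Let $B_k$ be the $d$-row matrix such that $B_ky$ lists the three pairwise differences of the literals in each constraint of group $k$. Then $\|B_ky\|_2^2$ is $8$ times the number of satisfied constraints in the group.

For every $\eta_1>0$ there are constants $C_1,\rho>0$ and an efficiently samplable $C_1d\times d$ matrix $G$ with entries in $[-1,1]$ such that, with probability at least $0.99$,
\begin{equation}\label{eq:embed}
(1-\eta_1)\rho d\|v\|_2\le\|Gv\|_1\le(1+\eta_1)\rho d\|v\|_2\qquad\text{for all }v\in\mathbb R^d.
\end{equation}
We recall the standard argument. Take independent entries from a symmetric, finitely supported dyadic distribution that can be coupled to a standard Gaussian at $L^2$-distance at most $\eta_2$. For a row $\xi$ and a unit vector $v$, the mean of $|\ip\xi v|$ is within $\eta_2$ of $\sqrt{2/\pi}$. By Hoeffding's lemma, $\ip\xi v$ is subgaussian with a constant independent of $d$ and $v$. So the average of $|\ip\xi v|$ over the rows is within $\eta_2$ of its mean, except with probability $2e^{-\Omega(C_1d)}$. For large $C_1$ this holds simultaneously on an $\eta_2$-net of the sphere of size $(3/\eta_2)^d$. It extends to the whole sphere with error $O(\eta_2)$, and rescaling the entries gives~\eqref{eq:embed}.

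Let $A_0$ be obtained by stacking $GB_1,\dots,GB_K$, and put $T_0=\rho dK\sqrt{16m/K}=24\rho\, m^{3/2}/\sqrt K$. For a satisfiable formula, $\max_y\|A_0y\|_1\geq(1-\eta_1)T_0$. For a far formula, concavity of the square root gives $\max_y\|A_0y\|_1\le(1+\eta_1)\sqrt{1-\eta_0/2}\;T_0$. For small $\eta_1$, these bounds provide $T$ and $\eta$.

The column of a variable with $o$ occurrences has entries of absolute value at most $2o$, and its $\ell_1$-norm is at most $2oC_1d$. Replace it by $2o$ copies, each divided by $2o$. The resulting matrix $A_1$ has $O(m)$ rows and columns and entries in $[-1,1]$, whose absolute values sum to $O(m^2/K)$. By convexity, $\max_y\|A_1y\|_1=\max_y\|A_0y\|_1$, with both maxima over $\pm1$ vectors. This number equals $\val(A)$ for
$A=\left(\begin{smallmatrix}A_1&-A_1\\-A_1&A_1\end{smallmatrix}\right)$, which we pad with zeros.
\end{proof}

A {\em selector} is a subtournament made of $M$ emitters of size $B$, labelled $1,\dots,M$. Between different emitters, hot players beat cold ones, and of two hot players the one with the smaller label wins. Let $x_q$ be the probability that the winner of the selector is hot with label $q$. Put $p=\eps B/2$ and $\tau=Mp$.

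\begin{lemma}\label{lem:selector}
Suppose $\tau<1$. Every $\eps$-perturbation gives $x\in[0,p]^M$. Every $x\in[0,(1-\tau)p]^M$ is attained by perturbing only first-round matches.
\end{lemma}

\begin{proof}
An emitter fires only if one of its $B/2$ hot players survives the first round, so $x_q\le p$. By perturbing only the first round, the firing probability can be set to any value up to $1-(1-\eps)^{B/2}\ge p(1-p)$. Given $x$, let emitter $q$ fire with probability
\[
\frac{x_q}{1-\sum_{q'<q}x_{q'}}\le\frac{(1-Mp)p}{1-(M-1)p}\le p(1-p).
\]
Then $q$ is the smallest label that fires with probability exactly $x_q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Take $\eta,C$ from Lemma~\ref{lem:matrix}. Fix a rational $\tau_0\in(0,1/16]$ with $(1-2\tau_0)^2(1-C\tau_0^2)\ge1-\eta/2$. The constant $c$ is chosen last and is sufficiently small. In both cases below, $i^*$ beats all players in her own half, and we describe the other half.

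\smallskip\noindent{\em Case 1: $\Lambda\le16\tau_0$.}
Apply Lemma~\ref{lem:matrix} with $K=1$. The other half consists of a left and a right selector with $B=N/(4M)\ge2$. Thus $\tau=\Lambda/8\le2\tau_0$. A left hot player with label $q$ wins against a right hot player with label $q'$ with probability $1/2+A_{qq'}/4$. All other pairs from different selectors are even. Player $i^*$ loses to the players of the left selector and beats those of the right one.

It is optimal for the adversary to weaken $i^*$ in all her matches, and to favor the left selector by $\eps$ in the match between the selectors. Hence
\[
\wpe=(1-\eps)^n\Big(\frac12-\eps-\frac14\max_{x,y}x^\top Ay\Big),
\]
where $x,y$ range over the vectors attainable in the two selectors. By Lemma~\ref{lem:selector}, the maximum lies between $(1-\tau)^2p^2\val(A)$ and $p^2\val(A)$. It is therefore at least $(1-\eta/2)p^2T$ for a satisfiable formula, and at most $(1-\eta)p^2T$ for a far one. Since $(1-\eps)^n\ge1/2$ and $p=\Lambda/(8M)$, the gap in $\wpe$ is $\Omega(\Lambda^2/\sqrt m)$.

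\smallskip\noindent{\em Case 2: $\Lambda>16\tau_0$.}
As $\eps M\le\tau_0$ for every $M\le Cm$, there will be a power of two $B\ge2$ with $\tau=\eps MB/2\in(\tau_0/2,\tau_0]$. The product $MB$, and hence $\tau$, is determined by $\eps$ alone. Apply Lemma~\ref{lem:matrix} with
\[
K=\min\{m,\ N/(8MB)\}=\min\{m,\ \Lambda/(16\tau)\}.
\]
This is a power of two, and $K\ge\max\{1,\min\{m,\Lambda\}\}$.

We modify the selector so that its winner also carries a random sign. Give each emitter a sibling subtree of $B$ {\em signed} players with the same label. The first half of them have sign $+$, the second half have sign $-$, and opposite signs are even. The signed players beat the hot players of their emitter and lose to its cold players. Higher up in the selector, they take over the role of the hot players. If only the emitters are perturbed, the winner is a signed player with label $q$ and a given sign with probability $x_q/2$, where $x$ obeys Lemma~\ref{lem:selector}.

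A {\em test} consists of a left and a right selector of this kind, so it has $4MB$ players. In its last match, a left signed player with label $q$ and sign $\varsigma$ wins against a right signed player with label $q'$ with probability $\max\{\varsigma A_{qq'},0\}$. In all other cases the right player wins. The test {\em raises an alarm} if its winner comes from the left.

Place $K$ tests in one subtree and complete the half with filler players. Above the tests, left signed players beat all other players of this half, and among them the one from the earlier test wins. Player $i^*$ loses to the left players with sign $+$, beats the left players with sign $-$, and is even with the rest of this half.

Suppose first that only the emitters are perturbed. Let $x^{(k)},y^{(k)}$ be the vectors of test $k$. This test raises an alarm with probability at most $p^2\sum|A_{qq'}|\le C\tau^2/K$. The probability of an alarm with sign $+$ minus that of an alarm with sign $-$ is $\frac12(x^{(k)})^\top Ay^{(k)}$. So $i^*$ wins with probability
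\[
\frac12-\frac14\sum_{k=1}^K\rho_k\,(x^{(k)})^\top Ay^{(k)},
\]
where $\rho_k\in[1-C\tau^2,1]$ is the probability that no earlier test raises an alarm. By Lemma~\ref{lem:selector} and the choice of $\tau_0$, the maximum of the sum lies between $(1-\eta/2)Kp^2\val(A)$ and $Kp^2\val(A)$. The gap between satisfiable and far formulas is thus at least
\[
\eta Kp^2T/8=\Omega\big(\sqrt{K/m}\big).
\]

Now take an arbitrary perturbation. Restore the matches between opposite signs of one label, all matches above the emitters, and all matches on the path of $i^*$. There are at most $7KM+2n$ of them. Afterwards, the remaining perturbations outside the emitters have no effect on $i^*$, since they only choose among players who are treated alike from then on. The restoration changes her winning probability by at most $\eps(7KM+2n)=O(cK/m)$. For small $c$, the gap in $\wpe$ is therefore still $\Omega(\sqrt{K/m})=\Omega(\min\{1,\sqrt{\Lambda/m}\})$.
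\end{proof}

For constant $\eps\in(0,1)$ we always have $\wpe\le(1-\eps)^n$, so additive estimates say little and the natural goal is a multiplicative one. The next proposition shows that this goal is intractable.

\begin{proposition}[Hard tournaments for constant errors]\label{prop:const}
For every fixed rational $\eps\in(0,1)$ and every fixed $\zeta>0$, it is NP-hard to approximate $\wpe$ within a factor $2^{N^{1-\zeta}}$.
\end{proposition}

\begin{proof}
We reduce from Max-Cut. Take a graph with at most $M$ vertices and at most $M$ edges, where $M\geq 2$ is a power of two, and let $\chi$ be the size of its maximum cut. Let $A$ be its signed edge--vertex incidence matrix, padded to size $M\times M$. The maximum of $u^\top Av$ over $u,v\in[-1,1]^M$ is $2\chi$.

A {\em side} has $2M$ players $(q,\varsigma)\in[M]\times\{\pm1\}$, placed in the order of the label $q$. Players with equal labels meet in the first round and are even. In all later matches the larger label wins. Call a perturbed side {\em tilted} if in all these later matches the smaller label wins with probability $\eps$. The winner of a tilted side has label $q$ with a fixed probability $w_q\ge w:=\min\{\eps,1-\eps\}^{\log M}$. Given the label, its expected sign can be set to any number in $[-\eps',\eps']$, where $\eps'=\min\{2\eps,1\}$.

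A {\em test} now has a left and a right side. Put $\kappa=w^2/(10M)$. The left player $(q,\varsigma)$ wins against the right player $(q',\varsigma')$ with probability $(1-\eps)\pi$, where
\[
\pi=\frac34-\frac{q+q'}{4M}+\kappa\,\frac{\varsigma\varsigma'A_{qq'}}{w_qw_{q'}}\in(0,1).
\]
The least chance that a perturbation can leave to the right player is $(1-\eps)(1-\pi)$.

We determine the maximum of $\E\pi$ over the perturbations of the sides. The last term of $\pi$ is at most $1/(10M)$ in absolute value, so a smaller label always gives a larger $\pi$, whatever the signs. Fix one side, and value each player of the other side by the resulting expectation of $\pi$. At each match after the first round, the largest expected value of the winner is $\eps$ times the optimum of the subtree with the smaller labels plus $1-\eps$ times the optimum of the other subtree. By induction, some optimal perturbation is tilted. Applying this to both sides in turn gives
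\[
\max\E\pi=\pi_0+2\kappa\eps'^2\chi,\qquad\text{where }\pi_0=\frac34-\frac1{2M}\sum_q qw_q .
\]

Let one half of the draw consist of $K$ tests, so that $N=8MK$. Left players beat the right players of other tests. Player $i^*$, in the other half, loses to all left players and beats everybody else. The half is won by a right player if all tests are. The converse holds when the matches above the tests are unperturbed. Therefore
\[
\wpe=(1-\eps)^{n+K}\big(1-\pi_0-2\kappa\eps'^2\chi\big)^K .
\]
For distinct $\chi\in\{0,\dots,M\}$ these values are positive and differ by a factor of at least $(1+2\kappa\eps'^2)^K$. Since $\kappa=M^{-O(1)}$, taking $K$ to be a large constant power of $M$ makes this factor exceed $2^{2N^{1-\zeta}}$. An approximation then determines $\chi$.
\end{proof}

\subsection{Computational Questions}
In view of these examples, we state the problems in terms of the true drop and include an accuracy parameter $\delta>0$.

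\begin{problem}[Drop approximation]\label{pr:drop}
Given $P$, $\sigma$, $i^*$, $\eps$ and $\delta$, compute a number within $\delta$ of $d_\eps$.
\end{problem}

\begin{problem}[Guaranteed tournament fixing]\label{pr:fix}
Given $P$, $i^*$, $\eps$, $\delta$ and a target $q$, distinguish the case that some draw has $\wpe\ge q$ from the case that every draw has $\wpe<q-\delta$.
\end{problem}

Randomized algorithms are required to succeed with probability at least $2/3$.

\section{Algorithms}\label{sec:alg}
This section proves our main result.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given a comparison matrix $P$, a draw $\sigma$, a player $i^*$, any $\eps>0$ and an integer $s\ge1$, runs in time $2^{O(s)}\poly$ and outputs $P'\in\p(P,\eps)$ such that, with probability at least $2/3$,
\[
\wp(i^*,P',\sigma)\ \le\ \wpe+\frac{\min\{(\eps N)^2,\sqrt{\eps N}\}}{\sqrt s}.
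\]
The same holds if perturbations, and $\wpe$, are defined by individual bounds $|P'_{ij}-P_{ij}|\le\eps_{ij}$ with $\eps_{ij}=\eps_{ji}\le\eps$.
\end{theorem}

Let $[\ell_{ij},u_{ij}]\subseteq[0,1]$ be the range allowed for $P'_{ij}$. We use only that it contains $P_{ij}$, that its endpoints are within $\eps$ of $P_{ij}$, and that $\ell_{ji}=1-u_{ij}$. Both versions of the theorem are thus proved together.

The recursion minimizes the expected cost of the winner of a subtree. A {\em cost vector} at $v$ is a rational vector $h\in[1,2]^{I_v}$. For a distribution $z$ and $\beta\ge1$, write $\|h\|_{\beta,z}=(\sum_iz_ih_i^\beta)^{1/\beta}$. This quantity is nondecreasing in $\beta$, and for $\beta=1$ it is the expected cost $\ip hz$.

\begin{definition}[Solvers]
A {\em $(\beta,\Delta)$-solver} at $v$ is a randomized procedure that, given a cost vector $h$, outputs a perturbation of the subtree of $v$ whose winner distribution $x$ satisfies
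\[
\E\ip hx\le\|h\|_{\beta,z}+\Delta\qquad\text{for every }z\in X_v.
\]
\end{definition}

A leaf has a trivial $(1,0)$-solver. Nodes with a small load are handled by linearization, which is the method behind Theorem~\ref{thm:old}.

\begin{lemma}\label{lem:linear}
Every node $v$ has a deterministic polynomial-time $(1,2\lambda_v^2)$-solver.
\end{lemma}

\begin{proof}
Let $F$ be the expected cost of the winner of $v$, as a function of the blocks. It is affine in each block, and it takes values in $[1,2]$ when all entries are in $[0,1]$. Let $P+Z$ be a perturbation. Each block of $Z$ is $\eps$ times a difference of two blocks with entries in $[0,1]$. Hence, at any point of the segment from $P$ to $P+Z$, the mixed derivative of $F$ along two different blocks of $Z$ has the form $\eps^2(F_1-F_2-F_3+F_4)$ with all $F_i\in[1,2]$. There are at most $|I_v|^2$ ordered pairs of blocks, so the second derivative of $t\mapsto F(P+tZ)$ is at most $2\lambda_v^2$ in absolute value. It follows that
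\[
|F(P+Z)-F(P)-\ip{\nabla F(P)}{Z}|\le\lambda_v^2 .
\]
Each partial derivative is a difference of two values of $F$. The solver minimizes $\ip{\nabla F(P)}Z$ by moving each entry to the appropriate endpoint of its range.
\end{proof}

Next we show that all distributions in $X_v$ have a common part, and that the remainder is dominated by one known distribution. For a load $\lambda$, let
\[
\omega=\min\{1,2\lambda\},\qquad R=\text{the least power of two with }R\geq4+11\lambda .
\]

\begin{lemma}\label{lem:envelope}
For a node $v$ with load $\lambda$, one can compute in polynomial time distributions $a$ and $\nu$ on $I_v$, with $\nu$ dyadic, such that every $x\in X_v$ can be written as $x=(1-\omega)a+\omega\wt x$ for a distribution $\wt x\le R\nu$.
\end{lemma}

\begin{proof}
We compute vectors $\underline x^v,\overline x^v$ with $\underline x^v\le x\le\overline x^v$ for all $x\in X_v$. At a leaf both equal $1$. If $i$ is below the child $v'$ of $v$ and $v''$ is the other child, put
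\[
\underline x^v_i=\underline x^{v'}_i\sum_j\underline x^{v''}_j\ell_{ij},\qquad
\overline x^v_i=\overline x^{v'}_i\min\Big\{1,\sum_j\overline x^{v''}_ju_{ij}\Big\}.
\]
The inequalities follow by induction. Write $|\cdot|$ for the sum of the entries of a vector. We have $\ell_{ij}+\ell_{ji}\ge1-2\eps$ and $u_{ij}+u_{ji}\le1+2\eps$, and hence
\begin{gather*}
|\underline x^v|\ge(1-2\eps)|\underline x^{v'}||\underline x^{v''}|,\qquad
|\overline x^v|\le(1+2\eps)|\overline x^{v'}||\overline x^{v''}|,\\
|\overline x^v|\le|\overline x^{v'}|+|\overline x^{v''}| .
\end{gather*}

Suppose $\lambda\le1/2$. The first two bounds give $|\underline x^v|\ge(1-2\eps)^{|I_v|-1}>1-\omega$ and $|\overline x^v|\le e^\omega$. Let $a=\underline x^v/|\underline x^v|$, so that $(1-\omega)a\le x$. Then $\wt x=(x-(1-\omega)a)/\omega$ is a distribution. It is dominated by $b=(\overline x^v-(1-\omega)a)/\omega$, and $|b|\le(e^\omega-1+\omega)/\omega\le3$.

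Suppose $\lambda>1/2$. Then $\omega=1$, the choice of $a$ is irrelevant, and we take $b=\overline x^v$. If $\eps>1/2$, then $|b|\le|I_v|\le2\lambda$. Otherwise some level below $v$ has loads in $(1/4,1/2]$. It contains fewer than $4\lambda$ descendants of $v$, so the third bound gives $|b|\le4e\lambda\le11\lambda$.

In both cases $|b|\le R-1$. Round the entries of $b$ up to multiples of $1/N$, increase one entry so that the sum is $R$, and divide by $R$ to obtain $\nu$.
\end{proof}

\smallskip\noindent{\em Combining two solvers.}
Let $v$ be a match whose children have load $\lambda$ and player sets $I$ (left) and $J$ (right). Suppose both children have $(\beta,\Delta)$-solvers. Let $\omega,R$ correspond to $\lambda$. Let $(a,\nu)$ and $(a',\nu')$ be given by Lemma~\ref{lem:envelope} for the left and the right child. For a cost vector $h$ at $v$, define
\[
W_{ij}=\min_{t\in[\ell_{ij},u_{ij}]}\big(th_i+(1-t)h_j\big)\in[1,2]\qquad(i\in I,\ j\in J),
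\]
and set the block of $v$ to endpoints that attain these minima. If the children have winner distributions $x$ and $y$, the expected cost at $v$ is then $x^\top Wy$.

The procedure $\textsc{Combine}(k,\beta')$, with an integer $k\geq 1$ and a rational $\beta'\in[\beta,2]$, is as follows.
\begin{compactenum}
\item Draw a {\em pool} of players $j_1,\dots,j_{8Rk}$ independently from $\nu'$.
\item For each set $S\subseteq[8Rk]$ of size $k$:
\begin{compactenum}
\item Let $\wh y=(1-\omega)a'+\frac\omega k\sum_{t\in S}\mathbf 1_{j_t}$, and let $\wh c_i=\|W_{i\cdot}\|_{\beta',\wh y}$ for $i\in I$.
\item Call the left solver on $\wh c$, obtaining $x$. If $\beta'>1$, first round each $\wh c_i$ up by at most $2^{-k}$ to a rational in $[1,2]$.
\item Call the right solver on $W^\top x$, obtaining $y$. Record $V_S=x^\top Wy$.
\end{compactenum}
\item Return the perturbation with the smallest $V_S$.
\end{compactenum}
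Here $\mathbf 1_j$ is the point mass at $j$, and all calls use fresh randomness. The number of calls is $2\binom{8Rk}k\le2(8eR)^k$.

\smallskip\noindent{\em The right guess.}
Fix $z\in X_v$. It arises from distributions $x^*,y^*$ at the children and some allowed block at $v$. By the definition of $W$ and the convexity of $t\mapsto t^{\beta'}$,
\begin{equation}\label{eq:target}
\Big(\sum_{i,j}x^*_iy^*_jW_{ij}^{\beta'}\Big)^{1/\beta'}\le\|h\|_{\beta',z}.
\end{equation}
Put $c_i=\|W_{i\cdot}\|_{\beta,y^*}$. Condition on everything that precedes a call in step~2(c). The guarantee of the right solver and Minkowski's inequality bound the expectation of $V_S$ by
\begin{equation}\label{eq:right}
\|W^\top x\|_{\beta,y^*}+\Delta\ \le\ \ip cx+\Delta .
\end{equation}

Write $y^*=(1-\omega)a'+\omega\wt y$ with $\wt y\le R\nu'$. For the analysis only, extend the pool to an infinite sequence, and mark each position $t$ independently with probability $\wt y_{j_t}/(R\nu'_{j_t})$. Let $S^*$ be the set of the first $k$ marked positions. This is rejection sampling, so the players $j_t$ with $t\in S^*$ are independent samples from $\wt y$. Each position is marked with probability $1/R$, so the pool contains $8k$ marks in expectation. By the Chernoff bound,
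\begin{equation}\label{eq:fail}
\Pr\big[S^*\not\subseteq[8Rk]\big]\le e^{-k}.
\end{equation}

\smallskip\noindent{\em Running time.}
We will use Lemma~\ref{lem:linear}, or the leaf solver, at one level of the tree, and \textsc{Combine} at all higher levels with parameters that depend only on the level. Every output entry is an endpoint of its range, and the common denominator of a cost vector gains only polynomially many bits per level. There are at most $n$ levels, so the factors $2$ in the number of calls multiply to at most $N$. The total time is therefore
\begin{equation}\label{eq:time}
2^{O(\sum_{\text{levels}}k\log R)}\poly .
\end{equation}

\subsection{The setting $\eps N\le1$}
Here the exponent can remain $1$ throughout.

\begin{lemma}\label{lem:stepone}
If both children have $(1,\Delta)$-solvers, then $\textsc{Combine}(k,1)$ is a $(1,\,2\Delta+2R\omega^2/\sqrt k)$-solver.
\end{lemma}

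\begin{proof}
Consider $S=S^*$ if $S^*\subseteq[8Rk]$, and $S=[k]$ otherwise. By~\eqref{eq:right} and the guarantee of the left solver against $x^*$,
\[
\E V_S\le\ip c{x^*}+2\Delta+\E\ip{c-\wh c}{x-x^*}.
\]
The first term is at most $\ip hz$ by~\eqref{eq:target}. Lemma~\ref{lem:envelope} gives $|x_i-x_i^*|\le\omega R\nu_i$. Moreover, $c_i-\wh c_i$ is $\omega$ times the difference between the mean of $W_{i\cdot}$ under $\wt y$ and its average over the sample. This difference is always at most $1$ in absolute value, and for $S^*$ its expected absolute value is at most $1/\sqrt k$. With~\eqref{eq:fail} we get $\E|c_i-\wh c_i|\le\omega(1/\sqrt k+e^{-k})\le2\omega/\sqrt k$. Summing over $i$ with the weights $\omega R\nu_i$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:small}
If $\Lambda\le1$, then in time $2^{O(s)}\poly$ one can find a perturbation $P'$ with $\E\wp(i^*,P',\sigma)\le\wpe+O(\Lambda^2/\sqrt s)$.
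\end{lemma}

\begin{proof}
Let $D=\min\{n,\lceil\log s\rceil\}$. At depth $D$ use the leaf solver if $D=n$, and Lemma~\ref{lem:linear} otherwise. The errors at this depth sum to at most $2\Lambda^2/s$. At depth $d<D$ use $\textsc{Combine}(\lceil s/2^d\rceil,1)$. There $\omega=\Lambda2^{-d}$ and $R\le16$. By Lemma~\ref{lem:stepone}, the root has a $(1,\Delta)$-solver with
\[
\Delta\le\frac{2\Lambda^2}s+\sum_{d<D}2^d\cdot\frac{32\Lambda^24^{-d}}{\sqrt{s/2^d}}=O\Big(\frac{\Lambda^2}{\sqrt s}\Big).
\]
Apply it to the vector with cost $2$ for $i^*$ and cost $1$ for all other players. The values of $k$ sum to at most $2s+D=O(s)$, so~\eqref{eq:time} gives the time bound.
\end{proof}

\subsection{The setting $\eps N>1$}
There are now about $\Lambda$ nodes of constant load, so adding up the errors of Lemma~\ref{lem:stepone} gives at best $\Lambda/\sqrt s$. To reach $\sqrt{\Lambda/s}$ we take $\beta'>\beta$. The next lemma shows that a sampled $\beta'$-norm rarely falls below the true $\beta$-norm by much more than $1/k$.

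\begin{lemma}\label{lem:sample}
Let $f\in[1,2]^J$ and $y^*=(1-\omega)a'+\omega\wt y$. Let $\wh y$ be obtained by replacing $\wt y$ with the empirical distribution of $k$ independent samples from $\wt y$. Suppose $1\le\beta<\beta'\le2$, put $\gamma=\beta'-\beta$, and let $k\ge32/\gamma$. Then $Y=\|f\|_{\beta,y^*}-\|f\|_{\beta',\wh y}$ satisfies
\[
\E Y\le0\qquad\text{and}\qquad\E e^{\theta Y}\le2\quad\text{for }\theta=\frac{\gamma k}{256\,\omega}.
\]
\end{lemma}

\begin{proof}
Let $U_j=f_j^{\beta'}\in[1,4]$, and let $\mu$ and $Q$ be the mean and the variance of $U$ under $y^*$. Put $q=\beta/\beta'$, so that $q\ge1/2$ and $1-q\ge\gamma/2$. On $[1,4]$, the second derivative of $t^q$ is at most $-q(1-q)/8\le-\gamma/32$. Hence $\sum_jy^*_jU_j^q\le\mu^q-\gamma Q/64$. The derivative of $t^{1/\beta}$ is at least $1/4$ on $[1,2^\beta]$, so
\begin{equation}\label{eq:slack}
\|f\|_{\beta,y^*}\le\mu^{1/\beta'}-\gamma Q/256 .
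\end{equation}

Write $\ip U{\wh y}=\mu+Z$, so that $\|f\|_{\beta',\wh y}=(\mu+Z)^{1/\beta'}$ and $\mu+Z\ge1$. The variable $Z$ is a sum of $k$ independent centered terms, each at most $3\omega/k$ in absolute value. Since $\omega\wt y\le y^*$,
\[
\Var Z\le\frac{\omega^2}k\sum_j\wt y_j(U_j-\mu)^2\le\frac{\omega Q}k .
\]
On $[1,\infty)$, the second derivative of $t^{1/\beta'}$ is at least $-1/4$. Therefore
\[
\E\|f\|_{\beta',\wh y}\ge\mu^{1/\beta'}-\frac{Q}{8k}\ge\mu^{1/\beta'}-\frac{\gamma Q}{256},
\]
and~\eqref{eq:slack} gives $\E Y\le0$.

On $[1,\infty)$, the function $t^{1/\beta'}$ is also increasing and $1$-Lipschitz. So~\eqref{eq:slack} gives $Y\le\max\{0,\,-Z-\gamma Q/256\}$. Each of the $k$ terms of $\theta Z$ is at most $1$ in absolute value. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
\[
\E e^{-\theta Z}\le e^{\theta^2\Var Z}\le e^{\theta\gamma Q/256}.
\]
Thus $\E e^{\theta Y}\le1+\E e^{-\theta Z-\theta\gamma Q/256}\le2$.
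\end{proof}

\begin{lemma}\label{lem:steptwo}
Suppose both children have $(\beta,\Delta)$-solvers, $\beta<\beta'=\beta+\gamma\le2$, and $k\ge32/\gamma$. Then $\textsc{Combine}(k,\beta')$ is a $(\beta',\Delta')$-solver with
\[
\Delta'=2\Delta+\frac{256\,\omega^2\ln(2R)}{\gamma k}+2^{1-k}.
\]
\end{lemma}

\begin{proof}
We analyze the iteration with $S=S^*$, and imagine that it is carried out even if $S^*$ is not contained in the pool. All costs are in $[1,2]$, so by~\eqref{eq:fail} the expected cost of the output is at most $\E V_{S^*}+e^{-k}$. Let $Y_i=c_i-\wh c_i$, where $\wh c$ is taken before rounding. By~\eqref{eq:right},
\[
\E V_{S^*}\le\Delta+\E\ip{\wh c}x+\E\ip Yx .
\]

The left solver gives $\E\ip{\wh c}x\le\E\|\wh c\|_{\beta,x^*}+2^{-k}+\Delta$. Using $\beta\le\beta'$, then Jensen's inequality with $\E\wh y=y^*$, and finally~\eqref{eq:target}, we get
\[
\E\|\wh c\|_{\beta,x^*}\le\E\|\wh c\|_{\beta',x^*}
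=\E\Big(\sum_{i,j}x_i^*\wh y_jW_{ij}^{\beta'}\Big)^{1/\beta'}\le\|h\|_{\beta',z}.
\]

It remains to bound $\E\ip Yx$, where $x$ depends on the sample. Write $x=(1-\omega)a+\omega\wt x$ with $\wt x\le R\nu$, and apply Lemma~\ref{lem:sample} to each row of $W$. The distribution $a$ is fixed, so $\E\ip Ya\le0$. For the other part, Jensen's inequality gives, for every outcome,
\[
\ip Y{\wt x}\le\frac1\theta\ln\sum_i\wt x_ie^{\theta Y_i}\le\frac1\theta\ln\Big(R\sum_i\nu_ie^{\theta Y_i}\Big).
\]
The right-hand side no longer involves $\wt x$. By concavity of the logarithm, its expectation is at most $\ln(2R)/\theta$. Hence $\E\ip Yx\le\omega\ln(2R)/\theta$. Adding the bounds proves the lemma.
\end{proof}

The exponent may grow by at most $1$ in total. We spend most of this growth, and most of the samples, on the levels whose load is close to $1$.

\begin{lemma}\label{lem:large}
If $\Lambda>1$, then in time $2^{O(s)}\poly$ one can find a perturbation $P'$ with $\E\wp(i^*,P',\sigma)\le\wpe+O(\sqrt{\Lambda/s})$.
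\end{lemma}

\begin{proof}
We may assume $s\ge\Lambda$, since otherwise $P'=P$ will do. We may also assume that $s$ exceeds a large absolute constant.

Use Lemma~\ref{lem:linear} at the highest level whose load is at most $1/s$. If there is no such level, start from the leaves. The loads on a level sum to $\Lambda$, so the errors on this starting level sum to at most $2\Lambda/s$.

Consider a higher level, and let $\lambda$ be the load of the children of its nodes. The level has $\Lambda/(2\lambda)$ nodes, and $1/(2s)<\lambda\le s/2$. Index it by $r=\lfloor\log\lambda\rfloor$. Different levels have different indices, and $|r|\le2+\log s$. On this level use $\textsc{Combine}(k_r,\beta+\gamma_r)$, where $\beta$ is the exponent of the children and
\[
\gamma_r=\frac1{2(1+|r|)^3},\qquad k_r=\lceil\gamma_rs\rceil .
\]
Since $\sum_{r\in\mathbb Z}\gamma_r<1$, all exponents stay in $[1,2]$. Since $s$ is large and $\gamma_r=\Omega(1/\log^3s)$, we have $k_r\ge32/\gamma_r$ and $2^{1-k_r}\le s^{-2}$. In particular, Lemma~\ref{lem:steptwo} applies on every level.

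We have $\omega^2/\lambda\le\min\{4\lambda,1/\lambda\}=O(2^{-|r|})$ and $\log R=O(1+|r|)$. At most $2\Lambda s$ nodes lie above the starting level. Summing the errors over all nodes, we obtain a $(2,\Delta)$-solver at the root with
\[
\Delta\le\frac{2\Lambda}s+\frac{2\Lambda s}{s^2}+O\Big(\frac\Lambda s\Big)\sum_{r\in\mathbb Z}2^{-|r|}(1+|r|)^7=O\Big(\frac\Lambda s\Big).
\]
The exponent in~\eqref{eq:time} is of order $\sum_{|r|\le2+\log s}(\gamma_rs+1)(1+|r|)=O(s)$.

Finally, choose a rational $\alpha$ with $\frac12\sqrt{\Lambda/s}\le\alpha\le\sqrt{\Lambda/s}\le1$. Run the solver with cost $1+\alpha$ for $i^*$ and cost $1$ for all other players. Let $z$ be the winner distribution under a worst perturbation. Then
\begin{align*}
1+\alpha\,\E\wp(i^*,P',\sigma)&\le\|h\|_{2,z}+\Delta=\sqrt{1+(2\alpha+\alpha^2)\wpe}+\Delta\\
&\le1+\alpha\wpe+\alpha^2/2+\Delta .
\end{align*}
The expected excess over $\wpe$ is thus at most $\alpha/2+\Delta/\alpha=O(\sqrt{\Lambda/s})$.
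\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The excess $\wp(i^*,P',\sigma)-\wpe$ is nonnegative. By Lemmas~\ref{lem:small} and~\ref{lem:large}, its expectation is $O(\Phi(\Lambda)/\sqrt s)$. Replace $s$ by a large constant multiple of $s$ and apply Markov's inequality.
\end{proof}

\subsection{Consequences}
Evaluating the perturbation returned by Theorem~\ref{thm:main} gives an estimate that never exceeds $d_\eps$. The success probability can therefore be raised by taking the largest estimate from several runs.

\begin{corollary}\label{cor:upper}
Problem~\ref{pr:drop} can be solved in randomized time $2^{O(\eps N/\delta^2)}\poly$. This is polynomial for fixed $\delta$ and $\eps=O(\log N/N)$. For every $\eps>0$, the drop can be approximated within $\min\{1,\Phi(\eps N)/\sqrt{\log N}\}$ in randomized polynomial time.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $s=\lceil\eps N/\delta^2\rceil$ and with $s=\log N$, respectively.
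\end{proof}

Proposition~\ref{prop:gap} supplies the matching lower bounds. We call a function of $N$ {\em efficiently computable} if its rational value can be computed in time polynomial in $N$.

\begin{corollary}\label{cor:lower}
Assume Gap-ETH, and let $\eps=\eps(N)>0$ be efficiently computable.
\begin{compactenum}[(a)]
\item Let $s=s(N)$ be an efficiently computable integer function with $\log N\le s=o(N)$ and $s(2N)=O(s(N))$, and suppose $\eps=o(s^{-2})$. Then no randomized algorithm running in time $2^{O(s)}$ approximates $d_\eps$ within $o(\min\{1,\Phi(\eps N)/\sqrt s\})$.
\item If $\eps=o(1/\log^2N)$, then no randomized polynomial-time algorithm approximates $d_\eps$ within $o(\min\{1,\Phi(\eps N)/\sqrt{\log N}\})$.
\item If $\eps=o(1/\log^2N)$ and $\eps N/\log N\to\infty$, then there is a constant $\delta>0$ such that no randomized polynomial-time algorithm approximates $d_\eps$ within $\delta$.
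\end{compactenum}
\end{corollary}

\begin{proof}
Suppose an algorithm as in (a) exists. By taking medians, we may assume that it succeeds with probability $0.9$. Fix a small rational $\alpha\in(0,1)$. Given a formula with $m$ clauses, $m$ large, let $N$ be the least power of two with $s(N)\ge\alpha m$. Then $\log N\le s=O(\alpha m)$, with a constant that does not depend on $\alpha$. Also $m+n\le(1+1/\alpha)s$, so the assumptions of Proposition~\ref{prop:gap} hold for large $m$. The gap that it provides is at least $c\sqrt\alpha\,\min\{1,\Phi(\eps N)/\sqrt s\}$. This eventually exceeds twice the error of the algorithm. We thus distinguish satisfiable from far formulas in time $2^{O(\alpha m)}$, which contradicts Gap-ETH for small $\alpha$.

Part (b) is the case $s=\log N$. In (c), the same reduction has $\eps N\ge m$ for large $m$. The gap is then at least $c$, and we can take $\delta=c/3$.
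\end{proof}

The last consequence concerns the choice of the draw. The robust fixing problems of~\cite{CIT16} constrain the linear term of the drop. We can now certify the guaranteed winning probability itself, up to an additive $\delta$.

\begin{corollary}
For fixed $\delta>0$ and $\eps=O(\log N/N)$, Problem~\ref{pr:fix} is in promise-MA, with the draw as the witness.
\end{corollary}

\begin{proof}
Given a draw $\sigma$, run Theorem~\ref{thm:main} with $s=\lceil\eps N/\delta^2\rceil$ and accept if $\wp(i^*,P',\sigma)\ge q$. A draw with $\wpe\ge q$ is always accepted. A draw with $\wpe<q-\delta$ is rejected with probability at least $2/3$.
\end{proof}

\section{Conclusion}
The drop of a draw can be approximated within $\Phi(\eps N)/\sqrt s$ in randomized time $2^{O(s)}\poly$, for every $\eps$ and also for match-dependent errors. Under Gap-ETH, the resulting polynomial-time accuracy is optimal up to constant factors for efficiently computable $\eps=o(1/\log^2N)$. For fixed rational $\eps\in(0,1)$, even a coarse multiplicative approximation of the guaranteed winning probability is NP-hard. Three questions remain: (a)~whether the algorithm can be derandomized with the same running time; (b)~whether better accuracy is possible for deterministic comparison matrices, since our hard instances are probabilistic; and (c)~what the corresponding bounds are for unbalanced trees.

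\end{document}
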